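# A bundle method without convexification and the oracle complexity of a class of nonconvex nonsmooth optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f+h$, where $h$ is a closed convex function with computable proximal points and $f$ is a nonconvex function given by a subgradient oracle. The linearization errors of $f$ at distance $\delta$ are assumed to lie between $-\frac{\rho}{2}\delta^{1+\alpha}$ and $\frac M2\delta^{1+\nu}$, and the initial gap is at most $\Delta$. The task is to come within $(\epsilon/\rho)^{1/\alpha}$ of a point having a subgradient of norm at most $\epsilon$. For $0\le\nu<\alpha\le1$ and small $\epsilon$, we prove that its dimension-free oracle complexity has the exact order
$$\epsilon^{-\frac{(1+3\alpha)(1+\nu)}{\alpha(1+3\nu)}},$$
and we determine the dependence on $\rho$, $M$ and $\Delta$. For $\nu=\alpha$ and $\rho\le M$, the order is determined up to a power of $\log(1/\epsilon)$. The lower bounds hold for all randomized methods. The upper bounds are all attained in one run of a deterministic alternating linearization bundle method, which does not convexify $f$ and is given none of $\rho,\alpha,M,\nu,\Delta,\epsilon$. If $f$ is only lower-$C^1$ and the initial level set is bounded, every accumulation point of the outputs is stationary.

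**Keywords:** Bundle method; Alternating linearization; Convexification threshold; Oracle complexity; Lower bound

## 1 Introduction

This paper is concerned with the composite problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\}.\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and an oracle returns its value and one subgradient at any point of $\operatorname{dom}h$. The function $h$ is closed, proper and convex, and its values and proximal points are available. We classify $f$ by two bounds on its linearization errors:

$$-\frac\rho2\|z-y\|^{1+\alpha}\le f(z)-f(y)-\langle g,z-y\rangle\le\frac M2\|z-y\|^{1+\nu}\tag{2}$$

for all $y,z\in\operatorname{dom}h$ and $g\in\partial f(y)$, where $\rho,M>0$, $\alpha\in(0,1]$ and $\nu\in[0,1]$. The left side measures nonconvexity and the right side measures nonsmoothness. The following examples show the range of (2).

*Example* 1 (Lower-$C^2$ functions) If $f$ is lower-$C^2$ and $\operatorname{dom}h$ is bounded, then (2) holds with $\alpha=1$ and $\nu=0$. The constant $\rho$ is a *convexification threshold*: $f+\frac\rho2\|\cdot\|^2$ is convex on $\operatorname{dom}h$.

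*Example* 2 (Nonlinear $l_p$ regression) Let $f(x)=\sum_i|c_i(x)|^p$, where $1<p<2$ and the $c_i$ are of class $C^2$. If $\operatorname{dom}h$ is bounded, then (2) holds with $\alpha=1$ and $\nu=p-1$.

*Example* 3 (Functions with no threshold) Let $f$ be a finite maximum of functions with $\alpha$-Hölder gradients, $\alpha<1$ (see [1]). If $\operatorname{dom}h$ is bounded, then (2) holds with $\nu=0$. In general no quadratic term makes $f$ convex, even locally.

Bundle methods for nonconvex functions usually shift or tilt the cutting planes. Hare and Sagastizábal [2] cut the function $f+\frac\eta2\|\cdot-x\|^2$ and estimate $\eta$ from the observed linearization errors. Tang, Lv and Jian [3] combined this idea with the alternating linearization method of Kiwiel [4] to solve (1). Their convergence theorem assumes that the estimate ends above the true threshold. The method cannot check this, and it can stop at a nonstationary point otherwise (Sect. 3.1). Safeguarded corrections give asymptotic convergence for lower-$C^1$ functions [5, 6].

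Complexity results have concentrated on the case $(\alpha,\nu)=(1,0)$. Davis and Drusvyatskiy [7] obtained the bound $O(\rho M^2\Delta\epsilon^{-4})$ for a subgradient method with tuned stepsizes. Liang, Monteiro and Zhang [8] and Liao and Zheng [9] obtained the order $\epsilon^{-4}$ for bundle methods that are given $\rho$; it is pointed out in [8] that this input keeps the method from being universal. Li and Pan [10], Liu [11], and Liu and Wu [12] proved matching lower bounds. Methods that adapt to $\rho$ are known for smooth functions [13], for piecewise smooth functions [14], and when approximate proximal steps are counted instead of subgradients [15].

For $\nu$-Hölder gradients, small gradients can be found with $O(\epsilon^{-(1+\nu)/\nu})$ calls [16]. This is optimal for $\nu=1$ [17], and Diakonikolas and Guzmán [18] conjectured that it is nearly optimal for $0<\nu<1$. For general Lipschitz functions, upper bounds [19], lower bounds [20] and a parameter-free method [21] are known for the weaker notion of Goldstein stationarity.

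We determine the cost of solving (1) under (2) for $\nu<\alpha$, and we show that not knowing the threshold adds nothing to its order. Call $x$ *$(r,\epsilon)$-stationary* if $F$ has a subgradient of norm at most $\epsilon$ at some point within distance $r$ of $x$. Let $\Delta>0$ bound the initial gap, and put

$$r_\epsilon:=\Big(\frac\epsilon\rho\Big)^{1/\alpha},\qquad\kappa_\epsilon:=\Big(\frac{Mr_\epsilon^\nu}{\epsilon}\Big)^{\frac2{1+3\nu}},$$

$$\mathcal N(\epsilon):=\frac{\Delta\kappa_\epsilon}{\epsilon r_\epsilon}=\Delta\,M^{\frac2{1+3\nu}}\rho^{\frac{1+\nu}{\alpha(1+3\nu)}}\epsilon^{-\frac{(1+3\alpha)(1+\nu)}{\alpha(1+3\nu)}}.\tag{3}$$

For $\alpha=1$, $(r_\epsilon,\epsilon)$-stationarity is the usual Moreau envelope criterion, up to absolute constants (Sect. 2). Our results are as follows.

- Let $\nu<\alpha$, or let $\nu=\alpha$ and $\rho\le M$. For every sufficiently small $\epsilon$, the current output of our method is $(r_\epsilon,\epsilon)$-stationary from iteration $C_\alpha\mathcal N(\epsilon)$ on (Theorem 1). The method uses no problem constant and no target accuracy.
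- If $f$ is lower-$C^1$ and the initial level set is bounded, all accumulation points of the outputs are stationary. If $f$ is also lower-$C^2$, the rate after $N$ iterations is $O(N^{-1/4})$ (Theorem 2). Condition (2) is not needed here.
- For $\nu<\alpha$, small $\epsilon$ and large dimension, every randomized method needs $c_\alpha\mathcal N(\epsilon)$ oracle calls. This holds even if $h=0$, all constants are known, and $r_\epsilon$ is enlarged to a radius independent of $\epsilon$ (Theorem 3). For $\nu=\alpha$ we lose a power of a logarithm, which still gives the near-optimality conjectured in [18] (Corollary 1).

The constants $c_\alpha$ and $C_\alpha$ depend only on $\alpha$. The exponents of $1/\epsilon$ for the classes in Examples 1–3 are thus $4$, $4p/(3p-2)$ and $3+1/\alpha$. For instance, $p=4/3$ gives $8/3$, whereas the bounds of [7] and [16] both have exponent $4$.

Several ingredients come from earlier work. The null steps follow Nesterov's universal fast gradient method [22], with a fixed slack as in [23], and are combined with the alternating linearization of [3, 4]. Restarts that keep an accelerated method near its starting point were used for smooth nonconvex problems by Li and Lin [24]. What makes these tools work here is a descent test that charges for each null step, together with Lemma 6, which gives one certificate at all scales.

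The hard function extends the construction of Liu and Wu [12] for $(\alpha,\nu)=(1,0)$. The nested tail norms, the penalty on negative coordinates, the radial branch and the way these are analyzed are found in [12]. We attach tails of growing slope to the single pieces of the classical maximum function [25]. This gives every $\alpha$ and leaves enough room for a smoothing in the manner of [26], which gives every $\nu$.

Section 2 collects the background. The method is described in Sect. 3 and analyzed in Sect. 4. Section 5 proves the lower bound. Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$.

## 2 Preliminaries

We use the following notions; see [27] for the variational analysis.

– The symbol $\partial$ denotes the limiting subdifferential, and $x$ is *stationary* if $0\in\partial F(x)$.

– The subgradient returned at $y$ is $g(y)$. The *cut* at $y$ and its *linearization error* are
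$$l_y(z):=f(y)+\langle g(y),z-y\rangle,\qquad e(z,y):=f(z)-l_y(z).$$

– A function is *lower-$C^k$* if it is locally the maximum of a compactly indexed family of $C^k$ functions whose derivatives up to order $k$ are jointly continuous in the point and the index.

– A function $W$ is *$\rho$-weakly convex* if $W+\frac\rho2\|\cdot\|^2$ is convex. The minimum of $W+\frac1{2\lambda}\|\cdot-x\|^2$ is the *Moreau envelope* $\operatorname{env}_\lambda W(x)$, and the minimizer is $\operatorname{prox}_{\lambda W}(x)$.

**Lemma 1** ([27, Chap. 10], [28]) *Let $f$ be lower-$C^1$ on $\mathbb R^n$ and let $S$ be compact. Then $\partial F=\partial f+\partial h$, and for each $\sigma>0$ there is $r>0$ such that*
$$e(z,y)\ge-\sigma\|z-y\|\quad\text{for all }x\in S\text{ and }y,z\in B(x,r).$$
*If $f$ is lower-$C^2$, there is $\rho>0$ such that $r=\sigma/\rho$ can be taken for all small $\sigma$.*

**Lemma 2** (see [7, 27]) *Let $W$ be closed, proper and $\rho$-weakly convex, and let $0<\lambda\le1/(2\rho)$. Then $\operatorname{prox}_{\lambda W}=(I+\lambda\partial W)^{-1}$ is single-valued and $2$-Lipschitz. The envelope is $C^1$, and*
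$$\nabla\operatorname{env}_\lambda W(x)=(x-y)/\lambda\in\partial W(y),\qquad y=\operatorname{prox}_{\lambda W}(x).$$

**Assumption 1** Condition (2) holds, $x^0\in\operatorname{dom}h$, and $F(x^0)-\inf F\le\Delta$.

Suppose $\alpha=1$, so that $F$ is $\rho$-weakly convex, and take $\lambda=1/(2\rho)$. If $\|\nabla\operatorname{env}_\lambda F(x)\|\le\epsilon$, then $x$ is $(r_\epsilon,\epsilon)$-stationary by Lemma 2. Conversely, let $\|\hat x-x\|\le\epsilon/\rho$, $\xi\in\partial F(\hat x)$ and $\|\xi\|\le\epsilon$. Then $\hat x=\operatorname{prox}_{\lambda F}(\hat x+\lambda\xi)$, so $\|\operatorname{prox}_{\lambda F}(x)-\hat x\|\le3\epsilon/\rho$ and $\|\nabla\operatorname{env}_\lambda F(x)\|\le8\epsilon$.

## 3 The bundle method without convexification

### 3.1 Motivation and framework

Observed errors need not reveal the threshold. Take $h=0$ and $f(x)=x^4-4x^3+5x^2-x$. Start the method of [3] at $0$, with proximal parameter $1$, stopping tolerance $0$ and allowed objective increase at least $1$. The first trial point is $1$, where $f(1)=f'(1)=1$. The error of this cut, as defined in [3, (17)], is zero, so $\eta$ stays zero. The next model is $|x|$, and the method stops at $0$ although $f'(0)=-1$.

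The harm is done by a distant cut that is used to judge a small neighborhood of the center. We avoid this in three steps.

1. *Search outward.* During consecutive null steps the proximal parameter decreases, and the region explored grows. A ball around the center is then certified by cuts generated inside that ball. Later cuts may be inaccurate, but they cannot undo the certificate.

2. *Charge for every null step.* Given a price $\tau>0$, the $t$th trial point from the center $x$ is accepted only if its value is at most $F(x)-t\tau$. All successful searches together then take at most $\Delta/\tau$ steps. One unsuccessful search certifies the center on a whole range of radii, so the appropriate radius need not be known.

3. *Lower the price.* After an unsuccessful search, the center is reported and $\tau$ is halved.

### 3.2 Description in bundle terms

A *cycle* is one search from a stability center $x$. A *phase* consists of all cycles with the same price. After $t$ steps of a cycle, the method holds an aggregate cut $\bar f_t$, a proximal parameter $1/A_t$, a proximal point $y^t$, and an averaged trial point $u^t$.

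To make the next step with a curvature estimate $L$, let $a>0$ solve $La^2=A_t+a$, and put $A=A_t+a$ and $\theta=a/A$. Writing $\pi(\cdot)=\frac1{2A}\|\cdot-x\|^2$, compute

$$\begin{aligned}w&=(1-\theta)u^t+\theta y^t,&\tilde f&=(1-\theta)\bar f_t+\theta l_w,\\ v&=\arg\min\{\tilde f+h+\pi\},\qquad&u&=(1-\theta)u^t+\theta v.\end{aligned}\tag{4}$$

The aggregate $\tilde f$ is then improved by alternating linearization. Let $\check f$ be the maximum of $\tilde f$ and any selection of cuts from the accepted steps of the current cycle. Set

$$\bar h(\cdot)=h(v)+\Big\langle\frac{x-v}A-\nabla\tilde f,\cdot-v\Big\rangle,\qquad z=\arg\min\{\check f+\bar h+\pi\},\tag{5}$$

$$\bar f(\cdot)=\check f(z)+\Big\langle\frac{x-z}A-\nabla\bar h,\cdot-z\Big\rangle,\qquad y=\arg\min\{\bar f+h+\pi\}.\tag{6}$$

Subproblem (5) is a quadratic program. The points $v$ and $y$ are proximal points of $h$.

### 3.3 The algorithm

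**Algorithm 1**

*Step* 0. (*Initialization*). Choose $x^0\in\operatorname{dom}h$ and any $\tau_0,R>0$. Set $x=x^0$, $s=0$, $\tau=\tau_0$ and $L=\tau_0/R^2$.

*Step* 1. (*New cycle*). Set $t=0$, $A_0=0$, $\bar f_0=0$ and $u^0=y^0=x$.

*Step* 2. (*Trial point*). Compute $A,w,\tilde f,v,u$ by (4).

*Step* 3. (*Update $L$*). If
$$e(u,w)\le\frac L2\|u-w\|^2+\tau\tag{7}$$
fails, double $L$ and go to Step 2. Otherwise accept the step: increase $t$ by 1 and set $(A_t,w^t,\tilde f_t,v^t,u^t)=(A,w,\tilde f,v,u)$.

*Step* 4. (*Descent test*). If
$$F(u^t)\le F(x)-t\tau,\tag{8}$$
make a descent step: set $x=u^t$ and go to Step 1.

*Step* 5. (*Null step*). Compute $\bar f$ and $y$ by (5) and (6), and set $\bar f_t=\bar f$ and $y^t=y$.

*Step* 6. (*Update $\tau$*). If
$$\max\{7t\tau A_t,\ \|u^t-x\|^2,\ \|y^t-x\|^2\}\le R^2,\tag{9}$$
go to Step 2. Otherwise output $\bar x^s=x$, halve $\tau$ and $L$, increase $s$ by 1, and go to Step 1.

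*Remark* 1 (1) An *iteration* is one execution of Step 2 together with the steps that follow it. It needs two oracle calls, both in $\operatorname{dom}h$, and at most two proximal points of $h$. (2) The price in phase $s$ is $\tau_s=2^{-s}\tau_0$. (3) The bounds below hold for every choice of the bundle. If $\check f=\tilde f$, then Step 5 changes nothing, and the method stores only a fixed number of vectors.

Within a cycle, define for $t\ge1$
$$\tilde\psi_t=A_t(\tilde f_t+h)+\tfrac12\|\cdot-x\|^2,\qquad\psi_t=A_t(\bar f_t+h)+\tfrac12\|\cdot-x\|^2,\qquad\Phi_t=\min\tilde\psi_t.$$
Put $\psi_0=\frac12\|\cdot-x\|^2$ and $\Phi_0=0$. The functions $\tilde\psi_t$ and $\psi_t$ are $1$-strongly convex, with minimizers $v^t$ and $y^t$. The next two lemmas use no convexity property of $f$.

**Lemma 3** *For $t\ge1$, both $\tilde f_t$ and $\bar f_t$ are convex combinations of $l_{w^1},\dots,l_{w^t}$. Moreover, $\min\psi_t\ge\Phi_t$.*

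*Proof* By the optimality condition of (5), $\nabla\bar f\in\partial\check f(z)$. Hence $\bar f$ is a convex combination of the affine pieces of $\check f$ that are active at $z$. Since $\theta=1$ in the first step, the first claim follows by induction.

The optimality condition for $v$ gives $\bar h\le h$. By the choice of the slopes, $z$ minimizes $\bar f+\bar h+\pi$ and $v$ minimizes $\tilde f+\bar h+\pi$. Therefore
$$\min(\bar f+h+\pi)\ge(\bar f+\bar h+\pi)(z)=(\check f+\bar h+\pi)(z)\ge\min(\tilde f+\bar h+\pi)=(\tilde f+h+\pi)(v).$$
Multiply by $A$. □

**Lemma 4** *For $t\ge1$ we have $A_t\ge(t+1)^2/(4L)$, where $L$ is the estimate at step $t$ or at any later time in the same phase. For $t\ge0$, if step $t+1$ is accepted, then*
$$\Phi_{t+1}-A_{t+1}F(u^{t+1})\ge\Phi_t-A_tF(u^t)+A_te(u^t,w^{t+1})-A_{t+1}\tau.\tag{10}$$

*Proof* The first step has $A_1=1/L$. In each later step,
$$\sqrt A-\sqrt{A_t}\ge\frac a{2\sqrt A}=\frac1{2\sqrt L}.$$
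Since $L$ does not decrease within a phase, the first claim follows.

We have $\tilde\psi_{t+1}=\psi_t+a(l_w+h)$. Strong convexity and Lemma 3 give
$$\Phi_{t+1}\ge\Phi_t+\tfrac12\|v-y^t\|^2+a(l_w+h)(v).$$
As $l_w+h$ is convex and $Au=A_tu^t+av$,
$$a(l_w+h)(v)\ge A[F(u)-e(u,w)]-A_t[F(u^t)-e(u^t,w)].$$
Finally, $u-w=\theta(v-y^t)$ and $AL\theta^2=1$. So (7) gives $Ae(u,w)\le\frac12\|v-y^t\|^2+A\tau$. These three inequalities imply (10). □

## 4 Convergence and complexity

We first count the iterations. Let $N_s$ be their total number in phases $0,\dots,s$.

**Lemma 5** *Let $F(x^0)-\inf F\le\Delta$. Suppose there is $L_1\ge0$ such that $e(u,w)\le\frac M2\|u-w\|^{1+\nu}$ in every iteration with $L\ge L_1$. Put*
$$\Lambda(\tau)=\max\Big\{\frac\tau{R^2},\ 2L_1,\ 2M^{\frac2{1+\nu}}\tau^{-\frac{1-\nu}{1+\nu}}\Big\},\qquad Q(\tau)=\frac{R^2\Lambda(\tau)}\tau.$$
*Then $L\le\Lambda(\tau_s)$ throughout phase $s$, every phase ends, and*
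$$N_s\le\frac\Delta{\tau_s}+E(\tau_s),\qquad E(\tau):=\Big(1+\log_2\frac{\tau_0}\tau\Big)\big(1+Q(\tau)^{1/3}\big)+\log_2Q(\tau).\tag{11}$$
*The function $E$ is nonincreasing on $(0,\tau_0]$, and $E(\tau)=O(\tau^{-2/3}\log(1/\tau))$ as $\tau\to0$.*

*Proof* Suppose (7) fails with $L\ge L_1$. Then $\delta=\|u-w\|$ is positive, and
$$\frac M2\delta^{1+\nu}>\frac L2\delta^2+\tau\ge\Big(\frac L2\delta^2\Big)^{\frac{1+\nu}2}\tau^{\frac{1-\nu}2}\ge\frac12L^{\frac{1+\nu}2}\tau^{\frac{1-\nu}2}\delta^{1+\nu}.$$
Hence a doubling never takes $L$ above $\Lambda(\tau)$. Since $\Lambda(\tau)/2\le\Lambda(\tau/2)$, the bound on $L$ follows by induction over the phases.

The ratio $LR^2/\tau$ starts at $1$ and changes only when $L$ is doubled. So (7) fails at most $\log_2Q(\tau_s)$ times in phases $0,\dots,s$.

If (9) holds at step $t$, Lemma 4 gives $t^3\le LR^2/\tau$. Thus each cycle in these phases has at most $1+Q(\tau_s)^{1/3}$ accepted steps. By (8), the cycles that end in a descent step have at most $\Delta/\tau_s$ accepted steps in total. Each phase has only one other cycle. This proves that the phases end and that (11) holds. Finally, $Q$ is nonincreasing and $Q(\tau)=O(\tau^{-2})$. □

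The next lemma is the core of the analysis. The numbers $r$ and $\epsilon$ in it do not appear in the algorithm, and nothing is assumed about $f$ outside $B(x,r)$.

**Lemma 6** *Suppose a phase ends with output $x$, and let $\tau$ and $L$ be the values just before they are halved. Let $0<r\le R$ and $\epsilon>0$ satisfy*
$$e(z,y)\ge-\frac\epsilon{16}\|z-y\|\quad\text{for all }y,z\in B(x,r)\cap\operatorname{dom}h,\tag{12}$$
$$\epsilon r\ge8\tau,\qquad\epsilon^3r\ge300L\tau^2.\tag{13}$$
*Then $F\ge F(x)-\frac{15}{16}\epsilon r$ on $B(x,r)$, and $x$ is $(r,\epsilon)$-stationary.*

*Proof* Write $B=B(x,r)$, $d=\epsilon r/8$ and $A^*=r^2/(7d)$. Consider the last cycle of the phase, in which (8) never holds. Call a step $t\ge1$ of this cycle *local* if $t\tau\le d$ and $u^i,y^i\in B$ for all $i<t$. The first step is local by (13).

Let $t$ be local. For $i<t$ we have $w^{i+1}\in B$ and $\|u^i-w^{i+1}\|\le2r\theta$, where $\theta=(A_{i+1}-A_i)/A_{i+1}$. By (12),
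$$A_ie(u^i,w^{i+1})\ge-d(A_{i+1}-A_i).$$
Summing (10) and using $F(u^t)>F(x)-t\tau$, we obtain
$$\Phi_t\ge A_t\big(F(u^t)-d-t\tau\big)\ge A_t\big(F(x)-3d\big).\tag{14}$$

By (12), each of $l_{w^1},\dots,l_{w^t}$ is at most $f(x)+d/2$ at $x$, and at most $f+d$ on $B\cap\operatorname{dom}h$. By Lemma 3 the same is true of $\tilde f_t$ and $\bar f_t$. Hence $\tilde\psi_t(x)$ and $\psi_t(x)$ are at most $A_t(F(x)+d/2)$. The minima of both functions are at least $\Phi_t$, so strong convexity and (14) give
$$\|v^t-x\|^2\le7dA_t,\qquad\|y^t-x\|^2\le7dA_t.\tag{15}$$

Suppose that $A_t\le A^*$. Then $v^t,y^t\in B$ by (15), and so $u^t\in B$. Also $7t\tau A_t\le r^2$. Thus (9) holds and the cycle has a step $t+1$. By Lemma 4 and (13),
$$(t+1)^2\tau^2\le4L\tau^2A^*=\frac{2048}7\cdot\frac{L\tau^2}{\epsilon^3r}\,d^2\le d^2.$$
So step $t+1$ is local as well.

Since the cycle is finite, some local step $t$ has $A_t>A^*$. For this step and any $y\in B\cap\operatorname{dom}h$,
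$$F(y)\ge(\tilde f_t+h)(y)-d\ge\frac{\Phi_t-r^2/2}{A_t}-d\ge F(x)-\frac{15}2d.$$
This is the first claim.

It follows that $F+\epsilon\|\cdot-x\|$ is larger on the boundary of $B$ than at $x$. So this function attains its minimum over $B$ at an interior point $\hat x$. Fermat's rule and the sum rule give $0\in\partial F(\hat x)+B(0,\epsilon)$. □

We can now prove the upper bound.

**Theorem 1** *Suppose Assumption 1 holds. For $\epsilon>0$ put*
$$r=16^{-1/\alpha}r_\epsilon,\qquad\tau_*=\min\bigg\{\frac{\epsilon r}8,\ \Big[\frac1{M^2}\Big(\frac{\epsilon^3r}{600}\Big)^{1+\nu}\Big]^{\frac1{1+3\nu}}\bigg\},$$
*and let $E$ be given by (11) with $L_1=0$.*

(i) *If $r\le R$ and $\tau_*\le\tau_0$, then Algorithm 1 outputs an $(r_\epsilon,\epsilon)$-stationary point within $2\Delta/\tau_*+E(\tau_*/2)$ iterations, and all later outputs are also $(r_\epsilon,\epsilon)$-stationary.*

(ii) *Let $\nu<\alpha$, or let $\nu=\alpha$ and $\rho\le M$. There is $\epsilon_0>0$, depending only on $\alpha,\nu,\rho,M,\Delta,\tau_0,R$, such that for every $\epsilon\le\epsilon_0$ the conditions of* (i) *hold and this number of iterations is at most $1800\cdot16^{1/\alpha}\mathcal N(\epsilon)$.*

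*Proof* Lemma 5 applies with $L_1=0$. Condition (12) holds at every center, because $\frac\rho2(2r)^\alpha\le\rho r^\alpha=\epsilon/16$. In any phase with $\tau\le\tau_*$,
$$L\tau^2\le\max\Big\{\frac{\tau^3}{R^2},\ 2M^{\frac2{1+\nu}}\tau^{\frac{1+3\nu}{1+\nu}}\Big\}\le\max\Big\{\frac{\epsilon^3r}{512},\ \frac{\epsilon^3r}{300}\Big\}.$$
So (13) holds, and Lemma 6 applies to the output of that phase. The first such phase has $\tau>\tau_*/2$. Now (i) follows from (11).

In the cases of (ii), $\kappa_\epsilon\ge1$ for small $\epsilon$. Then (3) gives $\Delta/\tau_*\le600\cdot16^{1/\alpha}\mathcal N(\epsilon)$. As $\epsilon\to0$, both $r$ and $\tau_*$ tend to zero, and eventually $E(\tau_*/2)\le\Delta/\tau_*$. □

*Remark* 2 The method does not know when it has reached a given accuracy. If $\rho$ and $\alpha$ are supplied, even after the run, then (13) is a computable certificate for each output.

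The same algorithm converges when no global inequality is available.

**Theorem 2** *Let $f$ be lower-$C^1$ on $\mathbb R^n$, and let $\mathcal L_0=\{x:F(x)\le F(x^0)\}$ be bounded.*

(i) *Every phase of Algorithm 1 ends, and every accumulation point of $\{\bar x^s\}$ is stationary for $F$.*

(ii) *If $f$ is lower-$C^2$, there is $C$ such that, for all large $N$, the latest output after $N$ iterations is $(CN^{-1/4},CN^{-1/4})$-stationary.*

*Proof* The set $\mathcal L_0$ is compact and contains all centers, and $F$ is bounded below. By (9), every point $w$ lies within $R$ of its center. Hence the slopes of all cuts and aggregates are bounded in norm by some $G$. We claim that $\|u-w\|$ is bounded over all iterations with $L\ge1$.

If $t=0$, then $w=x$, $u=v$, and
$$\frac L2\|u-x\|^2\le h(x)-h(u)+G\|u-x\|.$$
The function $h$ is bounded above on $\mathcal L_0$ and has an affine minorant. So the right side is at most a constant times $1+\|u-x\|$, which bounds $\|u-x\|$.

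If $t\ge1$, let $p=(x-y^t)/A_t-\nabla\bar f_t\in\partial h(y^t)$. Then
$$y^t=\operatorname{prox}_{Ah}(x-A_t\nabla\bar f_t+ap),\qquad v=\operatorname{prox}_{Ah}(x-A_t\nabla\bar f_t-ag(w)).$$
The proximal mapping of $h$ is nonexpansive, $\theta a=1/L$, and $LA_t\ge1$. Therefore
$$\|u-w\|\le\theta a\|p+g(w)\|\le\frac{2G+R/A_t}L\le2G+R.$$

The claim places these points $u,w$ in a fixed ball, on which $f$ is Lipschitz. Thus Lemma 5 applies with $\nu=0$, $L_1=1$ and some $M$. Every phase ends, and there is $C_1$ such that $N_s\le C_1/\tau_s$ and, in phase $s$, $L\tau_s^2\le C_1\tau_s$.

Given $\epsilon>0$, Lemma 1 provides $r\le\min\{R,\epsilon\}$ such that (12) holds for all $x\in\mathcal L_0$. Condition (13) then holds in all late phases. By Lemma 6 there are $\hat x^s$ and $\xi^s\in\partial F(\hat x^s)$ with $\hat x^s-\bar x^s\to0$ and $\xi^s\to0$. The mapping $\partial F=\partial f+\partial h$ has closed graph, since both summands do and $\partial f$ is locally bounded. This proves (i).

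For (ii), take $\rho$ from Lemma 1 and put $\epsilon=(4800\rho C_1\tau_s)^{1/4}$ and $r=\epsilon/(16\rho)$. For large $s$ the hypotheses of Lemma 6 hold. If $N_s\le N<N_{s+1}$, then $\tau_s\le2C_1/N$, and the result follows. □

## 5 The lower bound

In this section $h=0$ and $x^0=0$. A *method* chooses each query in $\mathbb R^n$, and finally its output, as a measurable function of the earlier oracle answers and a random seed.

Fix $\alpha\in(0,1]$ and integers $T\ge1$ and $m\ge\log_2(16T)$. Put
$$b=\sqrt m,\quad K=2mT,\quad\gamma=\frac1{4b^3},\quad\lambda=\frac1{32b^4},$$
$$\omega(t)=\min\{t,t^\alpha,b\},\qquad\phi(\sigma)=\int_0^\sigma\omega(t)\,dt.$$
Let $q^1,\dots,q^K\in\mathbb R^n$ be orthonormal, and write $\xi_j=\xi_j(x)=\langle q^j,x\rangle$. Define

$$z_i(x)=\sum_{j\ge i}(\xi_j-\gamma)_+q^j,\qquad p_i(x)=-\frac im-b\xi_i-\phi(\|z_i(x)\|),\tag{16}$$

$$\chi(x)=\Big(\sum_j(-\xi_j-\gamma)_+^2\Big)^{1/2},\qquad P=\max\{-6T,p_1,\dots,p_K\}+\chi,\tag{17}$$

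$$W(x)=\max\{P(x),\ 4b(\|x\|-D)-6T\},\qquad V=\operatorname{env}_\lambda W.\tag{18}$$

The radius $D>0$ will be chosen in Lemma 8. Each $p_i$ is $C^1$, with
$$\nabla p_i=-bq^i-\Omega(z_i),\qquad\Omega(z):=\omega(\|z\|)\frac z{\|z\|},\quad\Omega(0):=0.\tag{19}$$
Hence $P$ is $3b$-Lipschitz, and $W$ and $V$ are $4b$-Lipschitz. The functions $P$ and $W$ are built from $C^1$ and finite convex functions by sums and finite maxima, so the usual subdifferential rules apply with equality.

**Lemma 7** *The function $V$ is $C^1$, and $V(0)-\inf V\le6T$. For every $\nu\in[0,1]$ and all $x,x'$,*
$$-16\|x'-x\|^{1+\alpha}\le V(x')-V(x)-\langle\nabla V(x),x'-x\rangle\le16b^{1+3\nu}\|x'-x\|^{1+\nu}.$$

*Proof* We have $V\ge-6T$ and $V(0)\le W(0)\le0$.

Let $\|z\|\ge\|z'\|$ and $\delta=\|z-z'\|>0$. The function $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Therefore
$$\|\Omega(z)-\Omega(z')\|\le\frac{\omega(\|z\|)}{\|z\|}\delta+\Big(\omega(\|z'\|)-\frac{\omega(\|z\|)}{\|z\|}\|z'\|\Big)\le2\delta\frac{\omega(\|z\|)}{\|z\|}\le4\omega(\delta/2),$$
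where the last step uses $\|z\|\ge\delta/2$. The right side is at most $\min\{2\delta,4\delta^\alpha\}$. Since $z_i$ is nonexpansive, $\nabla p_i$ has this modulus of continuity. The other terms in (17) and (18) are convex. Hence $W$ is $2$-weakly convex, and
$$W(y')\ge W(y)+\langle g,y'-y\rangle-4\|y'-y\|^{1+\alpha}\quad\text{for all }g\in\partial W(y).\tag{20}$$

Since $\lambda\le1/4$, Lemma 2 applies. Let $y,y'$ be the proximal points of $x,x'$, and let $g=\nabla V(x)=(x-y)/\lambda\in\partial W(y)$. By convexity of the square,
$$\frac{\|x'-y'\|^2-\|x-y\|^2}{2\lambda}\ge\langle g,(x'-y')-(x-y)\rangle.$$
Adding (20) and using $\|y'-y\|\le2\|x'-x\|$ gives the lower estimate.

Now let $\delta=\|x'-x\|$. Using $y$ as a candidate in the definition of $V(x')$ bounds the linearization error by $\delta^2/(2\lambda)=16b^4\delta^2$. The Lipschitz constant bounds it by $8b\delta$. The geometric mean with weights $\nu$ and $1-\nu$ gives the upper estimate. □

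**Lemma 8** *There is $D$, depending only on $\alpha,m,T$, such that $\|g\|\ge\sqrt\alpha/18$ whenever $W(y)>-6T$ and $g\in\partial W(y)$.*

*Proof* Put $c=\sqrt\alpha/9$. We first show that
$$P(y)>-6T,\quad g\in\partial P(y)\quad\Longrightarrow\quad\|g\|\ge c.\tag{21}$$
Let $\mathcal C$ be the convex cone generated by the $q^j$. Any two of its elements have a nonnegative inner product. It contains each $-\nabla p_i(y)$ and the set $-\partial\chi(y)$. If $\chi(y)>0$, it follows that $\|g\|\ge\|\nabla\chi(y)\|=1$.

Suppose that $\chi(y)=0$, so that $\xi_j\ge-\gamma$ for all $j$. The constant piece of $P$ is then inactive. Let $I=\{i:p_i(y)=P(y)\}$. It suffices to find $\zeta\in\mathcal C$ with
$$\|\zeta\|\le1/c,\qquad\langle-\nabla p_i(y),\zeta\rangle\ge1\quad(i\in I),\tag{22}$$
because then $\langle-g,\zeta\rangle\ge1$.

Write $\sigma_i=\|z_i(y)\|$. For $i\in I$ we have $\sigma_i-\frac12\le\phi(\sigma_i)\le6T+b\gamma$, and $b\gamma\le1/4$. Hence $\sigma_i<8T$. Split $I$ into
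$$I_*=\{i\in I:\sigma_i<1\},\qquad I_k=\{i\in I:2^k\le\sigma_i<2^{k+1}\}\quad(k\ge0).$$
At most $\log_2(16T)\le m$ of the sets $I_k$ are nonempty.

We claim that $|I_*|\le3m$. Suppose $I_*$ is nonempty and let $j=\max I_*$. If $i\in I_*$ and $i\le j-2m$, then $p_i(y)=p_j(y)$ gives
$$b\xi_i=b\xi_j+\frac{j-i}m+\phi(\sigma_j)-\phi(\sigma_i)\ge-\frac14+2-\frac12.$$
So $\xi_i-\gamma\ge1/b$. Each such index contributes at least $1/m$ to $\sigma_{\min I_*}^2<1$, so there are fewer than $m$ of them. This proves the claim. The vector $\zeta_*=b^{-1}\sum_{i\in I_*}q^i$ thus has norm at most $\sqrt3$. By (19), $\langle-\nabla p_i(y),\zeta_*\rangle\ge1$ for $i\in I_*$.

For nonempty $I_k$, let $j=\max I_k$ and $\hat z_k=z_j(y)/\sigma_j$. For $i\le j$ we have $\langle z_i,z_j\rangle=\sigma_j^2$. Consequently,
$$\langle-\nabla p_i(y),\hat z_k\rangle\ge\omega(\sigma_i)\frac{\sigma_j}{\sigma_i}\ge\frac{\omega(2^k)}2\quad(i\in I_k),\qquad0\le\langle\hat z_k,\hat z_{k'}\rangle\le2^{1-|k-k'|}.$$
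The Gram matrix of the unit vectors $\hat z_k$ has row sums at most $5$. Therefore
$$\Big\|\sum_k\frac{2\hat z_k}{\omega(2^k)}\Big\|^2\le20\sum_{k:I_k\ne\emptyset}\Big(4^{-k\alpha}+\frac1m\Big)\le20\Big(\frac4{3\alpha}+1\Big)\le\frac{49}\alpha.$$
Thus $\zeta=\zeta_*+\sum_k2\hat z_k/\omega(2^k)$ satisfies (22), and (21) is proved.

It remains to treat the radial branch of $W$. At any $y$ we have $\langle z_i,y\rangle\le\sigma_i^2+\gamma\sqrt K\sigma_i$, so
$$\langle\nabla p_i(y),y\rangle\ge p_i(y)-\big(\sigma_i\omega(\sigma_i)-\phi(\sigma_i)\big)-b\gamma\sqrt K.$$
The function $\sigma\omega(\sigma)-\phi(\sigma)$ is bounded, because $\phi$ is eventually affine. Active pieces satisfy $p_i(y)\ge-6T$. Subgradients of $\chi$ at $y$ have a nonnegative inner product with $y$, because $\chi$ is convex and minimal at $0$. Hence there is $H=H(\alpha,m,T)>0$ such that $\langle g,y\rangle\ge-H$ for all $y$ and all $g\in\partial P(y)$. Set $D=8bH/c^2$.

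Let $W(y)>-6T$. If only $P$ is active, (21) applies. If only the radial branch is active, the gradient has norm $4b$. If both are active, then $\|y\|>D$. For $g\in\partial P(y)$ and $\vartheta\in[0,1]$ we then have
$$\Big\|\vartheta g+(1-\vartheta)\frac{4by}{\|y\|}\Big\|^2\ge\vartheta^2c^2+16b^2(1-\vartheta)^2-\frac{2bH}D\ge\frac{c^2}4.\qquad\square$$

For $1\le k\le K$, let $W_k$ and $V_k$ be defined by (16)–(18) using only the indices up to $k$, with all constants unchanged. These functions depend only on $q^1,\dots,q^k$. Put
$$\delta_0=T^{1/(1+\alpha)},\qquad D_0=4D+6T+\delta_0.$$
Call $x$ *$k$-blind* if $\|x\|>D_0$, or if $|\xi_j(x)|\le\gamma/2$ for all $j\ge k$.

**Lemma 9** (i) *If $x$ is $k$-blind, then $V(x)=V_k(x)$ and $\nabla V(x)=\nabla V_k(x)$.*

(ii) *If $x$ is $(mT+1)$-blind, then $\|\nabla V\|\ge\sqrt\alpha/18$ on $B(x,\delta_0/2)$.*

*Proof* For (i), note that $W_k$ is also $2$-weakly convex and $4b$-Lipschitz. The proximal points of $x$ for $W$ and $W_k$ are therefore unique and lie within $4b\lambda=\gamma/2$ of $x$. It suffices to show that $W(y)=W_k(y)$ for $y\in B(x,\gamma/2)$.

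If $\|x\|>D_0$, then $\|y\|>4D+6T$. The radial branch then exceeds $3b\|y\|$, so it dominates in both functions. Otherwise $|\xi_j(y)|\le\gamma$ for $j\ge k$, and these indices contribute nothing to the $z_i$ or to $\chi$. For $j>k$,
$$p_j(y)-p_k(y)\le-\frac1m+2b\gamma<0.$$
So the omitted pieces are inactive, and (i) follows.

For (ii), each gradient in question is a subgradient of $W$ at some $y\in B(x,\delta_0)$. By Lemma 8 it suffices to show that $W(y)>-6T$. This is clear if $\|x\|>D_0$, since then $\|y\|>D$. Otherwise, one of the $mT$ indices $j>mT$ satisfies $\xi_j(y)\le\gamma+\delta_0/\sqrt{mT}$. For this index, $z_j(x)=0$ gives $\|z_j(y)\|\le\delta_0$. Hence
$$W(y)\ge p_j(y)\ge-2T-b\gamma-\frac{\delta_0}{\sqrt T}-\delta_0^{1+\alpha}\ge-5T.\qquad\square$$

**Theorem 3** *For each $\alpha\in(0,1]$ there are $c_\alpha>0$ and $C'_\alpha\ge4$ with the following property. Let $\nu\in[0,1]$ and $\rho,M,\Delta,\epsilon>0$ satisfy*
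$$\frac\Delta{\epsilon r_\epsilon}\ge C'_\alpha,\qquad\kappa_\epsilon\ge C'_\alpha\log\frac\Delta{\epsilon r_\epsilon}.\tag{23}$$
*Then, in every sufficiently large dimension, for each method making at most $c_\alpha\mathcal N(\epsilon)$ oracle calls there is a $C^1$ function $f$ that satisfies Assumption 1 and on which, with probability at least $3/4$, the output is not $(\bar r,\epsilon)$-stationary. Here*
$$\bar r=\tfrac12(\Delta/\rho)^{1/(1+\alpha)}\ge r_\epsilon.$$

*Proof* The inequality $\bar r\ge r_\epsilon$ follows from $\Delta\ge4\epsilon r_\epsilon=4\rho r_\epsilon^{1+\alpha}$. Put
$$\beta=\frac{36\epsilon}{\sqrt\alpha},\qquad\ell=\Big(\frac{32\beta}\rho\Big)^{1/\alpha},\qquad T=\Big\lfloor\frac\Delta{6\beta\ell}\Big\rfloor,\qquad m=\bigg\lfloor\Big(\frac{M\ell^\nu}{32\beta}\Big)^{\frac2{1+3\nu}}\bigg\rfloor.$$
The ratios $\beta/\epsilon$ and $\ell/r_\epsilon$ depend only on $\alpha$. For large $C'_\alpha$ and small $c_\alpha$, condition (23) therefore gives $T\ge1$, $m\ge\log_2(16T)$ and $mT\ge c_\alpha\mathcal N(\epsilon)$. By Lemma 7, the function $f(x)=\beta\ell V(x/\ell)$ satisfies Assumption 1 for every choice of the $q^j$.

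Rescale the method so that it acts on $V$, and pad it so that it makes exactly $mT$ calls. We use the standard random rotation argument [12, 17]. Draw the orthonormal system $(q^j)$ uniformly, independently of the seed. Consider the auxiliary run in which the $k$th query is answered by $V_k$. Denote its queries by $x^1,\dots,x^{mT}$ and its output by $x^{mT+1}$.

The point $x^k$ depends only on the seed and on $q^1,\dots,q^{k-1}$. Given these, each $q^j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-K$. By Chebyshev's inequality,
$$\Pr\big(\|x^k\|\le D_0,\ |\langle q^j,x^k\rangle|>\gamma/2\big)\le\frac{4D_0^2}{\gamma^2(n-K)}.$$
Let $n\ge K+16K^2D_0^2/\gamma^2$. By a union bound, with probability at least $3/4$ every $x^k$ is $k$-blind. On this event, Lemma 9(i) and induction show that the true run coincides with the auxiliary run.

By Lemma 9(ii), $\|\nabla f\|\ge2\epsilon$ within distance $\ell\delta_0/2$ of the output. This distance is at least $\bar r$, because
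$$(\ell\delta_0)^{1+\alpha}=\ell^{1+\alpha}T\ge\frac{\ell^\alpha\Delta}{12\beta}\ge\frac\Delta\rho.$$
Averaging gives one fixed system $(q^j)$ on which the method fails with probability at least $3/4$. □

Let $\mathcal N^*(\epsilon)$ be the least number of oracle calls with which, in every dimension, some randomized method finds an $(r_\epsilon,\epsilon)$-stationary point with probability at least $1/2$ on every problem (1) satisfying Assumption 1.

**Corollary 1** *Fix $\rho,M,\Delta>0$, and let $\epsilon$ be sufficiently small. The following hold with positive constants $c_\alpha,C_\alpha$ depending only on $\alpha$.*

(i) *If $0\le\nu<\alpha\le1$, then $c_\alpha\mathcal N(\epsilon)\le\mathcal N^*(\epsilon)\le C_\alpha\mathcal N(\epsilon)$.*

(ii) *If $0<\nu=\alpha\le1$ and $\rho\le M$, then*
$$c_\alpha\,\Delta M^{1/\nu}\epsilon^{-\frac{1+\nu}\nu}\Big(\log\frac1\epsilon\Big)^{-\frac{1+\nu}{2\nu}}\le\mathcal N^*(\epsilon)\le C_\alpha\mathcal N(\epsilon).$$

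*In both cases the upper bound is attained by Algorithm 1.*

*Proof* The upper bounds follow from Theorem 1. If $\nu<\alpha$, both $\kappa_\epsilon$ and $\Delta/(\epsilon r_\epsilon)$ grow as positive powers of $1/\epsilon$. So (23) holds for small $\epsilon$, and (i) follows.

For (ii), apply Theorem 3 with $\rho$ replaced by $\rho'=M\kappa^{-(1+3\nu)/2}$, where $\kappa=C'_\alpha(2+1/\nu)\log(1/\epsilon)$. For these constants $\kappa_\epsilon=\kappa$. For small $\epsilon$, condition (23) holds and $\rho'\le\rho$. The hard functions thus belong to the original class, and their radius $\bar r$ is at least the original $r_\epsilon$. The value of (3) for $\rho'$ is $\Delta M^{1/\nu}\epsilon^{-(1+\nu)/\nu}\kappa^{-(1+\nu)/(2\nu)}$. □

*Remark* 3 The hard functions in (ii) have $\nu$-Hölder gradients with constant $3M$. To see this, use
$$\langle\nabla f(x)-\nabla f(y),z-x\rangle=e(z,y)-e(z,x)-e(x,y)$$
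with $\|z-x\|=\|x-y\|$. A point with $\|\nabla f(x)\|\le\epsilon$ is $(r,\epsilon)$-stationary for every $r$. Hence the exponent $(1+\nu)/\nu$ for finding small gradients of such functions cannot be improved, as conjectured in [18]. We have not removed the logarithmic factor in (ii). For $\nu=1$ and $\rho=M$ it is known to be unnecessary for the small-gradient problem [17].
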